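\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assmp}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sM}{\mathscr{M}}
\newcommand{\sN}{\mathscr{N}}
\newcommand{\sR}{\mathscr{R}}
\newcommand{\al}{\alpha_{t-}}
\newcommand{\Pmin}{\underline{P}}
\newcommand{\Pmax}{\overline{P}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{A short solvability proof for the Riccati equations of mean-variance
portfolio selection with price shocks at regime switches}
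\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the mean-variance (MV) problem of Shi and Xu, in which
stock prices jump when the market changes regime. Their main theorem says that,
for bounded deterministic coefficients and a uniformly nondegenerate covariance
matrix, a fully coupled nonlinear $2\ell$-dimensional Riccati equation has a
unique positive solution, and that the associated minimizers are bounded. We give
a simpler proof under the same assumptions. An elementary estimate shows that the
components of the solution and their reciprocals obey the same linear integral
inequality. One application of Gronwall's lemma then gives global existence,
without truncation or comparison arguments. We also rederive, under their
feasibility condition, the optimal portfolios and efficient frontiers with and
without short selling. When short selling is prohibited we assume, as they do,
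that the interest rate does not depend on the regime and that the target mean is
at least the riskless terminal wealth.
\end{abstract}

\noindent\textbf{Keywords:} Mean-variance; regime switching; price shocks;
no-shorting; coupled Riccati equations; Gronwall's lemma.

\section{Introduction}

The mean-variance (MV) criterion was proposed by Markowitz \cite{Ma} for a single
period. Li and Ng \cite{LN} and Zhou and Li \cite{ZL} solved its multi-period and
continuous-time versions by means of linear-quadratic (LQ) control. Zhou and Yin
\cite{ZY} then let a Markov chain drive the market parameters, and Li, Zhou and
Lim \cite{LZL} ruled out short selling. Prices are continuous in the last two
models, and their Riccati equations are linear ordinary differential equations
(ODEs).

Jumps change this picture. Under a cone constraint, a jump can carry the wealth
across its discounted target, which couples the equations for the two sides of the
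target. See Czichowsky and Schweizer \cite{CS} for general semimartingales and Shi
and Xu \cite{SX1} for jump diffusions. In \cite{SX}, Shi and Xu considered a
market with $\ell$ regimes in which each change of regime also shocks the stock
prices. They expressed the efficient portfolios through an $\ell$-dimensional
nonlinear Riccati equation in the unconstrained case, and a $2\ell$-dimensional
one in the no-shorting case. Their solution of both problems rests on the unique
positive solvability of the latter equation \cite[Theorem 4.1]{SX}.

The proof in \cite{SX} develops the method of \cite{SX1}. It truncates the
equation, compares the truncated solution with an upper barrier and with a lower
barrier, and truncates again for uniqueness. Each comparison is a Gronwall
argument for a sum of squared positive parts, and depends on the monotonicity of
the coupling. For related models with random coefficients, Hu, Shi and Xu
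\cite{HSX} and Shi and Xu \cite{SX2} use comparison theorems for multi-dimensional
backward stochastic differential equations (BSDEs). More recently, Wu, Li, Xiong
and Zhang \cite{WLXZ} studied unconstrained LQ problems whose state jumps with the
Markov chain, and solved the Riccati equations under uniform convexity of the
cost.

In this paper, we prove \cite[Theorem 4.1]{SX} directly, under its original
assumptions of bounded deterministic coefficients and uniformly nondegenerate
covariance. Write the equation as $\dot P^a=-F^a(t,P)$, where $a$ runs over the
$2\ell$ components. We observe that on the positive orthant
\begin{equation}\label{intro}
-c\,\frac{(P^a)^2}{\min_{a'}P^{a'}}\le F^a(t,P)\le c\max_{a'}P^{a'} .
\end{equation}
The upper bound is linear in $P$. After division by $(P^a)^2$, the lower bound is
linear in the reciprocals of the components. Gronwall's lemma therefore applies to
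$\max_a\max\{P^a,1/P^a\}$, and excludes both blow-up and loss of positivity. Since
$F^a$ is concave in $P$, \eqref{intro} also gives the local Lipschitz property,
and with it uniqueness.

For completeness, we derive the optimal portfolios and efficient frontiers of
\cite{SX} as well. They require the feasibility condition \eqref{feas} and, in the
no-shorting case, a regime-independent interest rate and a target at least equal
to the riskless terminal wealth. Here too there is a shortcut. The strict
inequalities behind the two frontiers, proved in \cite{SX} by separate
contradiction arguments, both say that an investor with no initial wealth can get
closer to the target $1$ in mean square by trading than by doing nothing.

The model, the equations and the results are due to Shi and Xu, and our theorems
carry the same numbers as theirs. No result of \cite{SX} is used in the proofs.
Passing to the reciprocal of a Riccati solution is an old idea: Lim and Zhou
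\cite{LZ} used it to linearize the scalar stochastic Riccati equation of a complete
market. In the present system it does not linearize the equation, but it does
linearize the estimate. Our inequality \eqref{coer} is a quantitative form of the
coercivity noted in \cite[Remark 4.1]{SX}. The verification arguments are the
usual ones, as in \cite{ZY,SX1,SX}.

The paper proceeds as follows. Section \ref{sec:pf} sets up the MV problem and
discusses feasibility. Sections \ref{sec:free} and \ref{sec:noshort} treat the
unconstrained and the no-shorting problem. The main proof is that of Theorem
\ref{main}, which can be read directly after Assumption \ref{A1} and \eqref{bL}.
Section \ref{sec:end} contains closing comments.

\section{Problem formulation and feasibility}\label{sec:pf}

Fix a horizon $T>0$. We write $\R^n_+$ and $\R^n_{++}$ for the nonnegative and the
positive orthant, and $y^\pm=\max\{\pm y,0\}$, componentwise for vectors. Since
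the coefficients below are only measurable in time, a solution of an ODE is an
absolutely continuous function that satisfies it almost everywhere.

Let $\cM=\{1,\dots,\ell\}$. A complete probability space carries the following
independent objects: an $n_1$-dimensional Brownian motion $W$; Poisson random
measures $\Phi_1,\dots,\Phi_{n_2}$ on $\R_+\times\cE$, where $\cE$ is a Borel
subset of a Euclidean space, with compensators $\nu_k(\mathrm{d}e)\dd t$ and
$\nu_k(\cE)<\infty$; and Poisson processes $N^{ij}$ with rates $q^{ij}\ge0$, for
$i\ne j$ in $\cM$. We use the augmented filtration that they generate, and denote
the compensated measures by $\tilde\Phi_k$. The regime $\alpha$ starts at
$i_0\in\cM$, and moves from $i$ to $j$ when $N^{ij}$ jumps while $\al=i$.

\subsection{Problem formulation}

An investor holds the amounts $\pi_t\in\R^m$ in $m$ stocks and the rest of the
wealth in a money account. The wealth $X=X^\pi$ starts at $X_0=x$ and follows
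\begin{align}\label{wealth}
\mathrm{d}X_t={}&\big(r^{\al}_tX_{t-}+\pi_t^\top\mu^{\al}_t\big)\dd t
+\pi_t^\top\sigma^{\al}_t\dd W_t\notag\\
&+\sum_{k=1}^{n_2}\int_\cE\pi_t^\top\beta^{\al}_{k,t}(e)\,
\tilde\Phi_k(\mathrm{d}t,\mathrm{d}e)
+\sum_{j\ne\al}\pi_t^\top\gamma^{\al,j}_t\dd N^{\al,j}_t .
\end{align}
Here $r^i_t\in\R$, $\sigma^i_t\in\R^{m\times n_1}$ and
$\mu^i_t,\beta^i_{k,t}(e),\gamma^{i,j}_t\in\R^m$. The vector $\gamma^{i,j}_t$
lists the relative price shocks caused by a switch from $i$ to $j$. The next
assumption is in force throughout.

\begin{assmp}\label{A1}
The coefficients $r,\mu,\sigma,\beta,\gamma$ are deterministic, Borel and bounded.
For some $\delta>0$ and all $t\in[0,T]$, $i\in\cM$,
\[
\Sigma^i_t:=\sigma^i_t(\sigma^i_t)^\top
+\sum_k\int_\cE\beta^i_{k,t}(\beta^i_{k,t})^\top\dd\nu_k
+\sum_{j\ne i}q^{ij}\gamma^{i,j}_t(\gamma^{i,j}_t)^\top\ge\delta I_m .
\]
\end{assmp}

This is \cite[Assumption 2.1]{SX} without the condition that the relative jumps
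exceed $-1$, which we do not need. We abbreviate
\begin{equation}\label{bL}
b^i_t:=\mu^i_t-\sum_k\int_\cE\beta^i_{k,t}\dd\nu_k,\qquad
\Lambda^i:=\sum_k\nu_k(\cE)+\sum_{j\ne i}q^{ij}.
\end{equation}

Let $\Pi=\R^m$ (no constraint) or $\Pi=\R^m_+$ (no shorting). The admissible set
$\cU$ consists of the predictable $\Pi$-valued processes with
$\E\int_0^T|\pi_t|^2\dd t<\infty$. By the standard theory of Lipschitz stochastic
equations, each $\pi\in\cU$ gives a unique solution of \eqref{wealth}, with
$\E\sup_tX_t^2<\infty$. The same is true for a Borel $\Pi$-valued feedback
$\pi_t=u(t,X_{t-},\al)$ if $u(t,y,i)$ is Lipschitz in $y$ and bounded at $y=0$,
uniformly in $(t,i)$. Such a feedback is therefore admissible.

Given a target $z\in\R$, the MV problem is
\begin{equation}\label{MV}
\text{minimize }\Var(X^\pi_T)\quad\text{over }\pi\in\cU\text{ with }\E X^\pi_T=z .
\end{equation}
The associated LQ problem, with parameter $\lambda\in\R$, is
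\begin{equation}\label{LQ}
V(x,i_0;\lambda):=\inf_{\pi\in\cU}\E\big[(X^\pi_T-\lambda)^2\big].
\end{equation}

\subsection{Feasibility}

We first record the form of It\^o's formula that we need. For functions
$\varphi^i(t,y)$, $i\in\cM$, and $u\in\R^m$, put
\begin{align*}
\cL^u\varphi^i(t,y):={}&\partial_t\varphi^i+(r^i_ty+u^\top b^i_t)\,\partial_y\varphi^i
+\tfrac12|u^\top\sigma^i_t|^2\,\partial_y^2\varphi^i\\
&+\sum_k\int_\cE\big[\varphi^i(t,y+u^\top\beta^i_{k,t})-\varphi^i\big]\dd\nu_k
+\sum_{j\ne i}q^{ij}\big[\varphi^j(t,y+u^\top\gamma^{i,j}_t)-\varphi^i\big].
\end{align*}
The second derivative of $(y^\pm)^2$ is read as $2\cdot\mathbf 1_{\{\pm y>0\}}$.

\begin{lemma}\label{ito}
Let each $\varphi^i$ be a linear combination of $1$, $y$, $(y^+)^2$ and $(y^-)^2$
whose coefficients are Lipschitz functions of $t$. Then for every $\pi\in\cU$,
\[
\E\,\varphi^{\alpha_T}(T,X_T)=\varphi^{i_0}(0,x)
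+\E\int_0^T\cL^{\pi_t}\varphi^{\al}(t,X_{t-})\dd t .
\]
\end{lemma}

\begin{proof}
Apply It\^o's formula to the $C^2$ functions $\chi_n$ with
$\chi_n(0)=\chi_n'(0)=0$ and $\chi_n''(y)=2\min\{1,ny^\pm\}$, and let
$n\to\infty$. By dominated convergence, the formula holds for $(y^\pm)^2$. The
product rule now shows that $\varphi^{\alpha_t}(t,X_t)$ minus the time integral of
$\cL^\pi\varphi$ is a local martingale. It is dominated by a multiple of the
integrable variable $1+\sup_tX_t^2+\int_0^T|\pi_t|^2\dd t$, so it is a martingale.
\end{proof}

Let $\psi$ solve the linear system
\[
\dot\psi^i_t=-r^i_t\psi^i_t-\sum_{j\ne i}q^{ij}(\psi^j_t-\psi^i_t),\qquad
\psi^i_T=1,\quad i\in\cM,
\]
and set $a^i_t:=\psi^i_t\mu^i_t+\sum_{j\ne i}q^{ij}\psi^j_t\gamma^{i,j}_t$. Define
a bounded admissible portfolio by $\bar\pi_t:=a^{\al}_t$ if $\Pi=\R^m$, and by
$\bar\pi_t:=(a^{\al}_t)^+$ if $\Pi=\R^m_+$. In this notation, the feasibility
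conditions (2.5) and (2.6) of \cite{SX} both read
\begin{equation}\label{feas}
\E\int_0^T|\bar\pi_t|\dd t>0 .
\end{equation}

\begin{lemma}\label{gain}
Condition \eqref{feas} holds if and only if some $\pi\in\cU$ has
$\E X^\pi_T>x\psi^{i_0}_0$. In that case $V(0,i_0;1)<1$.
\end{lemma}

\begin{proof}
Lemma \ref{ito} with $\varphi^i=\psi^i_ty$ gives
\[
\E X^\pi_T=x\psi^{i_0}_0+\E\int_0^T\pi_t^\top a^{\al}_t\dd t .
\]
If \eqref{feas} fails, the integrand is a.e.\ nonpositive for every $\pi\in\cU$.
For $\pi=\bar\pi$ it equals $|\bar\pi_t|^2$. This proves the equivalence. Under
\eqref{feas}, the terminal wealth $G$ produced by $\bar\pi$ from $x=0$ thus has
$\E G>0$. Using $\varepsilon\bar\pi$ with a small $\varepsilon>0$, we get
\[
V(0,i_0;1)\le\E(\varepsilon G-1)^2=1-2\varepsilon\,\E G+\varepsilon^2\,\E G^2<1 .
\qedhere
\]
\end{proof}

The following standard multiplier argument leads from \eqref{LQ} back to
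\eqref{MV}.

\begin{lemma}\label{mult}
Suppose that $\lambda\mapsto V(x,i_0;\lambda)$ has derivative $2(\lambda^*-z)$ at
$\lambda^*$, and that $\pi^*$ is optimal for \eqref{LQ} with $\lambda=\lambda^*$.
Then $\pi^*$ is optimal for \eqref{MV}, and
$\Var(X^{\pi^*}_T)=V(x,i_0;\lambda^*)-(\lambda^*-z)^2$.
\end{lemma}

\begin{proof}
The function $\lambda\mapsto\E(X^{\pi^*}_T-\lambda)^2-V(x,i_0;\lambda)$ is
nonnegative and vanishes at $\lambda^*$. Its derivative there is zero, which means
that $\E X^{\pi^*}_T=z$. Every $\pi\in\cU$ with $\E X^\pi_T=z$ satisfies
$\Var(X^\pi_T)=\E(X^\pi_T-\lambda^*)^2-(\lambda^*-z)^2$, and $\pi^*$ minimizes the
right-hand side.
\end{proof}

\section{The MV problem without trading constraint}\label{sec:free}

Throughout this section $\Pi=\R^m$. For $P\in\R^\ell_{++}$ and $h\in\R^\ell$, let
\begin{align*}
\sM^i_t&:=P^i\mu^i_t+\sum_{j\ne i}q^{ij}P^j\gamma^{i,j}_t,\qquad
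\sR^i_t:=\sum_{j\ne i}q^{ij}P^j(h^j-h^i)\gamma^{i,j}_t,\\
\sN^i_t&:=P^i\sigma^i_t(\sigma^i_t)^\top
+P^i\sum_k\int_\cE\beta^i_{k,t}(\beta^i_{k,t})^\top\dd\nu_k
+\sum_{j\ne i}q^{ij}P^j\gamma^{i,j}_t(\gamma^{i,j}_t)^\top .
\end{align*}
Note that $\sN^i_t\ge\delta(\min_jP^j)I_m$. With these maps evaluated at
$(P_t,h_t)$ and the time index suppressed, the three systems of
\cite[Section 3]{SX} are, for $i\in\cM$,
\begin{align}
\dot P^i+2r^iP^i+\sum_{j\ne i}q^{ij}(P^j-P^i)
&=(\sM^i)^\top(\sN^i)^{-1}\sM^i,&P^i_T&=1,\label{P}\\
P^i(\dot h^i-r^ih^i)+\sum_{j\ne i}q^{ij}P^j(h^j-h^i)
&=(\sM^i)^\top(\sN^i)^{-1}\sR^i,&h^i_T&=1,\label{h}\\
\dot K^i+\sum_{j\ne i}q^{ij}\big[P^j(h^j-h^i)^2+K^j-K^i\big]
&=(\sR^i)^\top(\sN^i)^{-1}\sR^i,&K^i_T&=0.\label{K}
\end{align}

\begin{thm}\label{free}
Under Assumption \ref{A1}, equation \eqref{P} has a unique
$\R^\ell_{++}$-valued solution $P$ on $[0,T]$. Given $P$, equations \eqref{h} and
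\eqref{K} have unique solutions $h$ and $K$.
\end{thm}

We deduce this from Theorem \ref{main} in the next section.

\begin{thm}\label{freeLQ}
Under Assumption \ref{A1}, the unique optimal control for \eqref{LQ} is the
feedback
\begin{equation}\label{fb1}
u^*(t,y,i)=-(\sN^i_t)^{-1}\big[\sM^i_t(y-\lambda h^i_t)-\lambda\sR^i_t\big],
\end{equation}
and $V(x,i_0;\lambda)=P^{i_0}_0(x-\lambda h^{i_0}_0)^2+\lambda^2K^{i_0}_0$.
\end{thm}

\begin{proof}
Take $\varphi^i=P^i_tw^2+\lambda^2K^i_t$ with $w=y-\lambda h^i_t$, so that
$\varphi^i(T,y)=(y-\lambda)^2$. Expanding the squares gives
\[
\cL^u\varphi^i=u^\top\sN^iu+2u^\top(\sM^iw-\lambda\sR^i)
+A_1w^2-2A_2\lambda w+A_3\lambda^2,
\]
where $A_1,A_2,A_3$ are the left-hand sides of \eqref{P}, \eqref{h}, \eqref{K}.
Replacing them by the right-hand sides, we obtain
$\cL^u\varphi^i=(u-u^*)^\top\sN^i(u-u^*)$. By Lemma \ref{ito},
$\E(X^\pi_T-\lambda)^2\ge\varphi^{i_0}(0,x)$, with equality exactly when
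$\pi_t=u^*(t,X^\pi_{t-},\al)$ a.e. The feedback is affine in $y$ with bounded
coefficients, so it determines exactly one admissible portfolio.
\end{proof}

\begin{thm}\label{freeMV}
Suppose that Assumption \ref{A1} and \eqref{feas} hold. Write $p=P^{i_0}_0$,
$\eta=h^{i_0}_0$, $\kappa=K^{i_0}_0$ and $\theta=p\eta^2+\kappa$. Then
$0\le\kappa\le\theta<1$. For every $z\in\R$, the feedback \eqref{fb1} with
\[
\lambda=\lambda^*:=\frac{z-p\eta x}{1-\theta}
\]
is optimal for \eqref{MV}, and the minimal variance is
\begin{equation}\label{front0}
px^2-z^2+\frac{(z-p\eta x)^2}{1-\theta}.
\end{equation}
If $\theta>0$, this equals
\begin{equation}\label{front1}
\frac{\theta}{1-\theta}\Big(z-\frac{p\eta}{\theta}x\Big)^2+\frac{p\kappa}{\theta}x^2,
\end{equation}
and the branch $z\ge p\eta x/\theta$ is the efficient frontier.
\end{thm}

\begin{proof}
By Theorem \ref{freeLQ} and Lemma \ref{gain}, $\kappa=V(\eta,i_0;1)\ge0$ and
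$\theta=V(0,i_0;1)<1$. The derivative of
$V(x,i_0;\lambda)=px^2-2p\eta x\lambda+\theta\lambda^2$ equals $2(\lambda-z)$ at
$\lambda^*$. Lemma \ref{mult} gives optimality and \eqref{front0}. Completing the
square in $z$ gives \eqref{front1}.
\end{proof}

\begin{remark}
The frontier is stated in \cite{SX} in the form \eqref{front1}. We add
\eqref{front0} because the assumptions allow $\theta=0$. For example, take
$\ell=2$, $m=T=i_0=1$, $\sigma=\beta=0$,
$q^{12}=q^{21}=\gamma^{1,2}=\gamma^{2,1}=1$, $r^1=\mu^1=1$ and $r^2=\mu^2=0$.
Start from $x=0$, and hold $1-t$ in regime $1$ and $t-1$ in regime $2$. The wealth
then equals $t$ in regime $1$ and $1$ in regime $2$. Hence $X_T=1$ and
$\theta=V(0,1;1)=0$.
\end{remark}

\section{The MV problem with no-shorting constraint}\label{sec:noshort}

The case of interest is now $\Pi=\R^m_+$. However, the definitions below and
Theorem \ref{main} apply to any closed convex set $\Pi\subseteq\R^m$ containing
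$0$.

For $P=(P_+,P_-)\in\R^{2\ell}_{++}$, let $\Pmin$ and $\Pmax$ denote the smallest
and the largest of its $2\ell$ components, and put
\[
f^j(y):=P^j_+(y^+)^2+P^j_-(y^-)^2,\qquad y\in\R,\ j\in\cM .
\]
For a sign $s\in\{+,-\}$, identified with $\pm1$, and for $i\in\cM$, $v\in\R^m$,
define
\begin{align}
H^i_{s,t}(v,P):={}&P^i_s\big(|v^\top\sigma^i_t|^2+2s\,v^\top b^i_t-\Lambda^i\big)\notag\\
&+\sum_k\int_\cE f^i(s+v^\top\beta^i_{k,t})\dd\nu_k
+\sum_{j\ne i}q^{ij}f^j(s+v^\top\gamma^{i,j}_t),\label{H}\\
F^i_s(t,P):={}&2r^i_tP^i_s+\inf_{v\in\Pi}H^i_{s,t}(v,P).\notag
\end{align}
Substituting \eqref{bL} shows that $H^i_{\pm,t}$ are the functions of the same
name in \cite[Section 4]{SX}. The Riccati equation is
\begin{equation}\label{Ric}
\dot P^i_{s,t}=-F^i_s(t,P_t),\qquad P^i_{s,T}=1,\qquad P^i_{s,t}>0,
\qquad s\in\{+,-\},\ i\in\cM .
\end{equation}

\begin{thm}\label{main}
Let Assumption \ref{A1} hold, and let $\Pi\subseteq\R^m$ be closed and convex with
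$0\in\Pi$. Then \eqref{Ric} has a unique solution $P$ on $[0,T]$. Moreover, each
$H^i_{s,t}(\cdot,P_t)$ has a unique minimizer $\hat v^i_{s,t}$ over $\Pi$, and
$t\mapsto\hat v^i_{s,t}$ is bounded and Borel.
\end{thm}

Besides Gronwall's lemma, the proof uses two textbook facts.
\begin{itemize}
\item[(a)] A concave function that is bounded in absolute value by $M$ on a ball
of radius $2\varepsilon$ is $(2M/\varepsilon)$-Lipschitz on the concentric ball of
radius $\varepsilon$; see \cite[Section 10]{Ro}.
\item[(b)] Consider an ODE on an open subset of $\R^n$ whose right-hand side is
measurable in $t\in[0,T]$, and is locally bounded and locally Lipschitz in the
state, uniformly in $t$. Each terminal value determines a unique maximal solution.
If this solution stays in a compact subset of the domain, it is defined on all of
$[0,T]$; see \cite[Appendix C.3]{So}.
\end{itemize}

\begin{proof}
Let $B>0$ bound all of $|r^i_t|$, $|b^i_t|$ and $\Lambda^i$, and set
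$c:=4B+2B^2/\delta$.

\textbf{Step 1: The estimate.}
For every real $w$ we have
$f^j(s+w)\ge\Pmin(s+w)^2\ge\Pmin(\frac12w^2-1)$. Inserting this in \eqref{H} and
using $\Pmin\le P^i_s$ and $\Sigma^i_t\ge\delta I_m$, we get
\begin{equation}\label{coer}
H^i_{s,t}(v,P)\ge\tfrac{\delta}{2}\Pmin|v|^2-2BP^i_s(|v|+1).
\end{equation}
The right-hand side is at least $-2B^2(P^i_s)^2/(\delta\Pmin)-2BP^i_s$. On the
other hand,
\[
H^i_{s,t}(0,P)=\sum_{j\ne i}q^{ij}(P^j_s-P^i_s)\le B\Pmax .
\]
Since $0\in\Pi$ and $P^i_s\le(P^i_s)^2/\Pmin$, it follows that
\begin{equation}\label{key}
-c\,\frac{(P^i_s)^2}{\Pmin}\le F^i_s(t,P)\le c\,\Pmax .
\end{equation}

\textbf{Step 2: Existence and uniqueness.}
As an infimum of linear functions of $P$, the function $F^i_s(t,\cdot)$ is concave.
By \eqref{key} and (a), it is locally bounded and locally Lipschitz on
$\R^{2\ell}_{++}$, uniformly in $t$. It is Borel in $t$, because the infimum may
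be taken over a countable dense subset of $\Pi$. By (b), equation \eqref{Ric} has
a unique maximal solution. On its interval of existence, \eqref{key} gives
\begin{align*}
P^i_{s,t}&=1+\int_t^TF^i_s(\tau,P_\tau)\dd\tau
\le1+c\int_t^T\Pmax_\tau\dd\tau,\\
\frac1{P^i_{s,t}}&=1-\int_t^T\frac{F^i_s(\tau,P_\tau)}{(P^i_{s,\tau})^2}\dd\tau
\le1+c\int_t^T\frac1{\Pmin_\tau}\dd\tau .
\end{align*}
Thus $\rho_t:=\max\{\Pmax_t,1/\Pmin_t\}$ satisfies
$\rho_t\le1+c\int_t^T\rho_\tau\dd\tau$, and Gronwall's lemma yields
$\rho_t\le e^{cT}$. The solution stays in the compact set
$[e^{-cT},e^{cT}]^{2\ell}\subset\R^{2\ell}_{++}$, so it exists on $[0,T]$.

\textbf{Step 3: The minimizers.}
Each function $f^j(y)-\Pmin y^2$ is convex, hence so is
$v\mapsto H^i_{s,t}(v,P)-\Pmin\,v^\top\Sigma^i_tv$. Therefore
$H^i_{s,t}(\cdot,P_t)$ is strictly convex. It is coercive by \eqref{coer}, so it
has a unique minimizer $\hat v$ over $\Pi$. Combining \eqref{coer} with
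$H^i_{s,t}(\hat v,P_t)\le H^i_{s,t}(0,P_t)\le B\Pmax_t$ gives
\[
\delta|\hat v|^2\le Be^{2cT}(4|\hat v|+6),
\]
which bounds $\hat v$ uniformly in $t$. Finally, $\hat v$ lies in a compact set
$C\subseteq\Pi$ exactly when the infima of $H^i_{s,t}(\cdot,P_t)$ over $C$ and over
$\Pi$ agree. Both infima are Borel in $t$, so $\hat v$ is Borel.
\end{proof}

\begin{proof}[Proof of Theorem \ref{free}]
Take $\Pi=\R^m$ in Theorem \ref{main}. Since
$H^i_{-,t}(v,(P_+,P_-))=H^i_{+,t}(-v,(P_-,P_+))$, exchanging $P_+$ and $P_-$ maps
solutions of \eqref{Ric} to solutions. Uniqueness forces $P_+=P_-$. For
$P\in\R^\ell_{++}$,
\[
H^i_{s,t}(v,(P,P))=v^\top\sN^i_tv+2s\,v^\top\sM^i_t+\sum_{j\ne i}q^{ij}(P^j-P^i).
\]
Minimizing over $v$ shows that $(P,P)$ solves \eqref{Ric} if and only if $P$ is a
positive solution of \eqref{P}. Given $P$, first \eqref{h} and then \eqref{K} is a
linear system with bounded coefficients.
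\end{proof}

\begin{remark}
The proof in \cite{SX} produces the sharper bounds
$e^{-c_2(T-t)}\le P^i_{s,t}\le e^{2c_1(T-t)}$. Here $c_1,c_2>0$ satisfy
$r^i_t\le c_1$ and $2r^i_t-(g^i_t)^\top(\Sigma^i_t)^{-1}g^i_t\ge-c_2$, with
$g^i_t=\mu^i_t+\sum_{j\ne i}q^{ij}\gamma^{i,j}_t$. These bounds are not part of
the theorem, but they are easy to recover. At almost every time, $\Pmax$ and
$\Pmin$ have the same derivative as any component that attains them. If
$P^i_s=\Pmax$, then $H^i_{s,t}(0,P)\le0$, so $F^i_s\le2c_1\Pmax$. If
$P^i_s=\Pmin$, then $H^i_{s,t}(v,P)\ge\Pmin(v^\top\Sigma^i_tv+2s\,v^\top g^i_t)$,
so $F^i_s\ge-c_2\Pmin$. Integration gives the two bounds.
\end{remark}

We return to the portfolio problem with $\Pi=\R^m_+$. As in \cite{SX}, it requires
one more assumption.

\begin{assmp}\label{A2}
The interest rate does not depend on the regime: $r^i_t=r_t$ for all $i\in\cM$.
\end{assmp}

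Put $h_t:=\exp(-\int_t^Tr_\tau\dd\tau)$, and let $P$ and $\hat v$ be given by
Theorem \ref{main}.

\begin{thm}\label{nsLQ}
Under Assumptions \ref{A1} and \ref{A2}, the feedback
\begin{equation}\label{fb2}
u^*(t,y,i)=\hat v^i_{+,t}(y-\lambda h_t)^++\hat v^i_{-,t}(y-\lambda h_t)^-
\end{equation}
is optimal for \eqref{LQ}, and
\[
V(x,i_0;\lambda)=P^{i_0}_{+,0}\big[(x-\lambda h_0)^+\big]^2
+P^{i_0}_{-,0}\big[(x-\lambda h_0)^-\big]^2 .
\]
\end{thm}

\begin{proof}
The process $X_t-\lambda h_t$ solves \eqref{wealth} with initial value
$x-\lambda h_0$, and ends at $X_T-\lambda$. We may therefore assume that
$\lambda=0$. Take $\varphi^i(t,y)=P^i_{+,t}(y^+)^2+P^i_{-,t}(y^-)^2$ and let
$u\in\Pi$. If $y\ne0$ has sign $s$, then homogeneity and \eqref{Ric} give
\[
\cL^u\varphi^i(t,y)
=y^2\big[H^i_{s,t}(u/|y|,P_t)-H^i_{s,t}(\hat v^i_{s,t},P_t)\big].
\]
If $y=0$, only the jump terms of $\cL^u\varphi^i$ remain. They are nonnegative,
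and they vanish for $u=0$. In both cases $\cL^u\varphi^i\ge0$, with equality at
$u=u^*(t,y,i)$. The feedback is $\Pi$-valued, Borel and uniformly Lipschitz in
$y$, and it vanishes at $y=0$, so it is admissible. Since $\varphi^i(T,y)=y^2$,
Lemma \ref{ito} completes the proof.
\end{proof}

\begin{thm}\label{nsMV}
Suppose that Assumptions \ref{A1} and \ref{A2} and condition \eqref{feas} hold,
and write $p=P^{i_0}_{-,0}$. Then $ph_0^2<1$. For every $z\ge x/h_0$, the feedback
\eqref{fb2} with
\[
\lambda=\lambda^*:=\frac{z-ph_0x}{1-ph_0^2}
\]
is optimal for \eqref{MV}. The efficient frontier is the half-line in the
mean--standard deviation plane given by
\[
\Var(X^{\pi^*}_T)=\frac{p}{1-ph_0^2}\,(h_0z-x)^2,\qquad z\ge x/h_0 .
\]
\end{thm}

\begin{proof}
By Theorem \ref{nsLQ} and Lemma \ref{gain}, $ph_0^2=V(0,i_0;1)<1$. The definition
of $\lambda^*$ gives
\[
\lambda^*h_0-x=\frac{h_0z-x}{1-ph_0^2}\ge0,\qquad
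\lambda^*-z=ph_0(\lambda^*h_0-x).
\]
The function $V(x,i_0;\cdot)$ is $C^1$, and its derivative at $\lambda^*$ is
$2ph_0(\lambda^*h_0-x)=2(\lambda^*-z)$. By Lemma \ref{mult}, the feedback is
optimal and its variance is $p(1-ph_0^2)(\lambda^*h_0-x)^2$, which is the stated
value.
\end{proof}

\section{Conclusions}\label{sec:end}

For bounded deterministic coefficients with uniformly nondegenerate covariance, we
have reduced the solvability of both Riccati equations of \cite{SX} to the
estimate \eqref{key} and one application of Gronwall's lemma. The sign conditions
behind the efficient frontiers follow by evaluating the value function at
particular points. We have not treated random coefficients. There the equations
become BSDEs, and taking reciprocals creates additional terms that \eqref{key}
does not control.

\end{document}
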